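# Learning Prime Horn Formulas Over Chains by Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ and $F$ be sets of positive and negative examples with $\ell$ attributes over a finite chain. Hermann and Salzer construct a consistent Horn formula with $O(|F|\,|T|\,\ell^2)$ operations on domain values. We give faster deterministic algorithms whose clauses are moreover *prime*: no literal can be dropped or tightened.

Fix $\delta>0$. If both classes contain at least $\ell^4$ examples, our running time is $\tilde O(|F|\,|T|\,\ell^{\delta})$. Under the Orthogonal Vectors Hypothesis the factor $|F|\,|T|$ cannot be improved by a power, even if a solution is promised to exist. If one class has $a$ examples, and both $\ell$ and the size of the other class are at least $a^K$ for a large constant $K(\delta)$, the time is the input size times $a^\delta$, up to logarithmic factors. For arbitrary inputs with $|F|,|T|,\ell\le N$, the time drops from $O(N^4)$ to $O(N^{21/8+\delta})$, and to $O(N^{9/4+\delta})$ over a fixed chain. All these bounds except the one for a small class use the matrix multiplication exponents obtained in 2026. Without the primality requirement, we also reduce the cost of online learning by a factor of $|T|\,\ell$.

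**Keywords and phrases** Horn clauses, prime implicates, signed logic, dominance product, matrix multiplication, fine-grained complexity.

## 1 Introduction and Summary of Results

Angluin, Frazier, and Pitt [5] showed that Boolean Horn formulas can be learned from queries in polynomial time. When only a sample is available, the basic task is to find a Horn formula that accepts a set $T$ of vectors and rejects a set $F$. For $\ell$ Boolean variables this takes time $O(|F|\,|T|\,\ell)$; see [7, 13].

Gil et al. [10] studied the construction of Horn formulas over chains, where literals compare a variable with a threshold. Extending a method of Zanuttini and Hébrard [20], they also showed how to make clauses prime, with $O(|T|\,\ell)$ operations per clause. A prime clause is an if-then rule without superfluous conditions, which matters if the rule is to serve as an explanation.

Hermann and Salzer [11] fit a Horn formula to $T$ and $F$ over a chain of $n$ elements in time $O(|F|\,|T|\,\ell^2\log n)$ (their Theorem 5). Their online algorithm takes time $O(|F|\,|T|^2\ell^2\log n)$ (their Corollary 7). The clauses need not be prime. The factor $\log n$ is the bit cost of handling a domain value. We count word operations and omit this factor from all bounds.

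The Boolean argument removes one factor $\ell$ from the offline bound, so the bound to beat is $O(|F|\,|T|\,\ell)$. Write $a\le b\le c$ for the numbers $|F|,|T|,\ell$ in increasing order, so that this bound reads $O(abc)$. For every fixed $\delta>0$, Theorem 9 constructs a formula with prime clauses within the following times.

| Input | Time |
|---|---|
| both classes have at least $(\ell\min(\ell,n))^2$ examples | $\tilde O(bc\,a^{\delta})$, where $a=\ell$ |
| one class has $a$ examples, and $b\ge a^{K(\delta)}$ | $\tilde O(bc\,a^{\delta})$ |
| arbitrary | $\tilde O(bc\,a^{1/4+\delta}\min(n,a^{3/8}))$ |

Section 8 gives lower bounds for the factor $bc$: a conditional one for the first line and an unconditional one for the second. The upper bounds rest on two contributions.

**Primality costs only a polylogarithmic factor.** The usual method relaxes the $\ell$ literals of a clause one after another, and each step depends on the earlier ones. We carry out these steps for all clauses with $O(\log^6 c)$ computations of a dominance relation. Matoušek's method [14] for computing dominances then gives the first and third lines of the table. Without primality, these two lines would be fairly direct applications of his method. With primality, we know of no earlier bound polynomially below $|F|\,|T|\,\ell$, even for Boolean data.

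The reduction borrows the idea of choosing vertices that induce only small hyperedges from parallel algorithms for maximal independent sets [6]. It uses the codes of Kautz and Singleton [12] to isolate elements, as is done when computing witnesses of Boolean products [3].

**A small class costs almost nothing.** Over a large chain, Matoušek's method needs time at least $bc\sqrt a$ in the second line, even with ideal matrix multiplication. We replace $\sqrt a$ by $a^\delta$, using the construction of Alman and Vassilevska Williams [2] for single entries of thin matrix products. Recent work lowers the exponents of the related minimum witness and min-max products of square matrices [1, 9]. In our unbalanced setting almost the whole overhead disappears. The constant $K(\delta)$ is very large, however, so the gain is a small power of the input size.

## 2 Preliminaries

We follow the notation of [10, 11]. The domain is the chain $D=\{0,\dots,n-1\}$ with $n\ge2$, and the variables are $x_0,\dots,x_{\ell-1}$. Literals $x\ge d$ are *positive* and literals $x\le d$ are *negative*. A *Horn clause* is a disjunction of literals of which at most one is positive, and a *Horn formula* is a conjunction of such clauses. The models of a Horn formula are closed under componentwise minimum [10].

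A vector $t$ *dominates* $g$, written $t\succeq g$, if $t[j]\ge g[j]$ for all $j$. We put $T_{\succeq f}=\{t\in T\mid t\succeq f\}$. The clause
$$\operatorname{neg}(g)=\bigvee_{j\,:\,g[j]>0}(x_j\le g[j]-1)$$
is falsified exactly by the vectors that dominate $g$.

A clause satisfied by all of $T$ is *prime* if it loses this property whenever a literal is deleted, the threshold of a negative literal is decreased, or the threshold of a positive literal is increased. A *witness* for a literal is a vector $t\in T$ that satisfies this literal with equality and falsifies all other literals of the clause. A clause satisfied by $T$ is prime if each of its literals has a witness.

A *solution* for $(F,T)$ is a Horn formula satisfied by every $t\in T$ and falsified by every $f\in F$.

**Problem:** LEARN_PRIME_HORN_FORMULA
**Input:** Nonempty sets $F,T\subseteq D^\ell$.
**Output:** A solution consisting of at most $|F|$ prime clauses, or the statement that no solution exists.

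We work on a word RAM in which an index or a domain value occupies one word. The notation $\tilde O$ hides factors polynomial in $\log c$. Constants may depend on $\delta$.

Let $\mathrm M(u,v,w)$ be the time needed to find all edges lying in triangles of a tripartite graph with parts of sizes $u,v,w$, given by adjacency matrices. Three matrix products suffice for this task. In characteristic zero, the exponent of square matrix multiplication is at most $9/4$ [15], and that of multiplying an $N\times\sqrt N$ by a $\sqrt N\times N$ matrix is $2$ [4, 17]. Such exponents are invariant under permuting the three dimensions. Hence, for every $\delta>0$,
$$\mathrm M(u,u,u)=O(u^{9/4+\delta}),\qquad \mathrm M(u^2,u^2,u)=O(u^{4+\delta}).\tag{1}$$

## 3 Prime Horn Clauses

We first describe the clause for a single negative example $f$, disregarding efficiency. The description combines the closure test of [11] with the greedy method of [10, 20].

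Call a coordinate $i$ *free* for $f$ if $t[i]>f[i]$ holds for all $t\in T_{\succeq f}$. Call $f$ *blocked* if $T_{\succeq f}\neq\emptyset$ and no coordinate is free. A blocked example equals $\min T_{\succeq f}$, so in its presence there is no solution.

For an example $f$ that is not blocked, we define the positive part $\operatorname{pos}_f$ of its clause.

- If $T_{\succeq f}=\emptyset$, then $\operatorname{pos}_f=\mathit{false}$.
- Otherwise choose a free coordinate $i$ and let $\operatorname{pos}_f=(x_i\ge h)$, where $h=\min\{t[i]\mid t\in T_{\succeq f}\}$.

In both cases $f$ falsifies $\operatorname{pos}_f$. Let $B_f$ be the set of positive examples that falsify $\operatorname{pos}_f$. None of them dominates $f$.

For the negative part, start with $g_f=f$. To *lower* $g_f$ at coordinate $j$ means to perform the assignment
$$g_f[j]\leftarrow\max\Bigl(\{0\}\cup\bigl\{t[j]+1 \bigm| t\in B_f \text{ and } t[k]\ge g_f[k]\text{ for all }k\ne j\bigr\}\Bigr).\tag{2}$$

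▶ **Lemma 1.** *Suppose that $f$ is not blocked, and lower $g_f$ once at every coordinate, in any order. Then no entry of $g_f$ ever increases, and at no time does a vector of $B_f$ dominate $g_f$. At the end, $\operatorname{neg}(g_f)\vee\operatorname{pos}_f$ is a prime Horn clause falsified by $f$.*

**Proof.** Suppose that no vector of $B_f$ dominates $g_f$ before step (2). Every $t$ occurring in (2) then has $t[j]<g_f[j]$. Hence the step does not increase $g_f[j]$, and these inequalities persist. Every other $t\in B_f$ is smaller than $g_f$ at some coordinate $k\ne j$. The first two claims follow by induction.

Consequently the vectors of $B_f$ satisfy $\operatorname{neg}(g_f)$, while the other positive examples satisfy $\operatorname{pos}_f$. Since $f\succeq g_f$, the example $f$ falsifies both parts.

If $g_f[j]>0$, a vector attaining the maximum in (2) is a witness for $x_j\le g_f[j]-1$. It remains a witness when other entries of $g_f$ decrease later. If $\operatorname{pos}_f=(x_i\ge h)$, a vector $t\in T_{\succeq f}$ with $t[i]=h$ is a witness for this literal, because $t\succeq f\succeq g_f$. ◀

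In particular, a solution exists if and only if no negative example is blocked.

## 4 Finding Conflicts

All expensive steps of our algorithm are instances of one auxiliary problem.

**Problem:** CONFLICTS
**Input:** A tripartite graph with parts $F$, $T$, and $\{0,\dots,\ell-1\}$. Each edge $fj$ and each edge $tj$ carries an integer label, denoted by $w(f,j)$ and $w(t,j)$.
**Output:** All edges that lie in a *conflict*, that is, in a triangle $(f,t,j)$ with $w(t,j)<w(f,j)$.

In our applications the labels $w(t,j)$ belong to $D$. We assume this whenever a bound mentions $n$.

▶ **Lemma 2.**
1. *Given vectors $g_f$ for $f\in F$ and a set $R$ of coordinates, one instance of CONFLICTS determines all pairs $(f,t)$ such that $t[j]<g_f[j]$ for some $j\in R$.*
2. *Two instances determine the set $T_{\succeq f}$ and the free coordinates of every $f\in F$.*

**Proof.** For the first claim, take the complete tripartite graph on $F,T,R$ with the labels $g_f[j]$ and $t[j]$. Choosing $g_f=f$ and all coordinates yields the sets $T_{\succeq f}$.

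Now keep the edge $ft$ only if $t\succeq f$, and change the label of $fj$ to $f[j]+1$. The edge $fj$ lies in a conflict exactly if some $t\in T_{\succeq f}$ has $t[j]\le f[j]$, that is, if $j$ is not free for $f$. ◀

The next lemma is Matoušek's argument [14], applied to all three kinds of edges.

▶ **Lemma 3.** *For every integer $s\ge1$, CONFLICTS can be solved in time $\tilde O(\mathrm M(|F|,|T|,\ell s)+|F|\,|T|\,\ell/s)$. It can also be solved in time $\tilde O(\mathrm M(|F|,|T|,\ell n))$.*

**Proof.** For each coordinate $j$, sort its neighbours in $T$ by label. Cut the list into at most $s$ consecutive buckets of size at most $\lceil|T|/s\rceil$. For an edge $fj$, the neighbours with $w(t,j)<w(f,j)$ form a prefix of the list. This prefix consists of some complete buckets and fewer than $|T|/s$ further vertices. We inspect these further vertices directly, in total time $\tilde O(|F|\,\ell+|F|\,|T|\,\ell/s)$.

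For the remaining conflicts, form a tripartite graph on $F$, $T$, and the buckets. Keep the edges between $F$ and $T$. Join each bucket to its members. Join $f$ to a bucket of coordinate $j$ if $fj$ is an edge whose prefix contains the whole bucket. The triangles of this graph correspond exactly to the remaining conflicts, so its edges in triangles give the required edges.

For the second bound, use one bucket for each coordinate and label. Then every prefix consists of complete buckets. ◀

▶ **Corollary 4.** *For every $\delta>0$, CONFLICTS can be solved in time $\tilde O(bc\,a^{1/4+\delta}\min(n,a^{3/8}))$. If $|F|,|T|\ge(\ell\min(\ell,n))^2$, it can be solved in time $\tilde O(|F|\,|T|\,\ell^\delta)$.*

**Proof.** We may cut the three parts into pieces, solve the instance induced by each triple of pieces, and unite the answers.

Pieces of size at most $a$ give $O(bc/a^2)$ instances. By Lemma 3 and (1), each takes time $\tilde O(n\,a^{9/4+\delta})$. Alternatively, with $s=\lceil a^{3/8}\rceil$, each takes time $\tilde O(s\,a^{9/4+\delta}+a^3/s)=\tilde O(a^{21/8+\delta})$.

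For the second claim put $u=\ell\min(\ell,n)\le\ell^2$, and cut only $F$ and $T$, into pieces of size at most $u^2$. This gives $O(|F|\,|T|/u^4)$ instances. Use the first bound of Lemma 3 with $s=\ell$ if $\ell\le n$, and the second bound otherwise. By (1), each instance takes time $\tilde O(u^{4+\delta/2})=\tilde O(u^4\ell^\delta)$. ◀

## 5 Finding Conflicts When One Class Is Small

If $|T|=a$, the first bound of Lemma 3 is at least $|F|\,\ell\,(s+a/s)\ge bc\sqrt a$. To do better, we must avoid writing down the matrix product.

Alman and Vassilevska Williams [2, Theorem 3] preprocess a thin product with inner dimension $d$ in less time than its size, by a small power of $d$, and then return single entries quickly. We need to save a full factor $d$. Their construction [2, Section 4] achieves this with other parameters. We claim no novelty for the following lemma, and include its proof so that the parameters can be checked.

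▶ **Lemma 5.** *For every $\delta>0$ there is an integer $K_0\ge2$ with the following property. Let $d\ge2$ and $N,N'\ge d^{K_0}$. Matrices $X\in\{0,1\}^{N\times d}$ and $Y\in\{0,1\}^{d\times N'}$ can be preprocessed in time $O(NN'/d)$ so that any entry of $XY$ can then be computed in time $O(d^\delta)$.*

**Proof.** *The identity.* Take *outer* variables $y_1,y_2,y_3,z_1,z_2,z_3$ and *inner* variables $p_{ij},q_{ij}$ for $i,j\in\{1,2\}$. Extend $p$ and $q$ to $3\times3$ arrays of linear forms by setting
$$p_{3j}=-p_{1j}-p_{2j},\quad q_{i3}=-q_{i1}-q_{i2}\quad(i,j\le2),\qquad p_{i3}=q_{3j}=0\quad(i,j\le3).$$
Let $\Lambda=\{0\}\cup\{1,2,3\}^2$ and define
$$\alpha_{ij}=y_i+p_{ij},\quad \beta_{ij}=z_j+q_{ij},\quad \alpha_0=-(y_1+y_2+y_3),\quad \beta_0=z_1+z_2+z_3.$$
The columns of $p$ and the rows of $q$ sum to zero. This gives Schönhage's identity [16]
$$\sum_{\lambda\in\Lambda}\alpha_\lambda\beta_\lambda=\sum_{i,j\le2}p_{ij}q_{ij}.\tag{3}$$
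We write $\alpha_\lambda[v]$ and $\beta_\lambda[v]$ for the coefficients of a variable $v$.

*Parameters.* Choose $\theta\in(0,1)$ so small that $\theta^{-\theta}(1+9\theta)\le4^{\delta/2}$. Then choose an integer $\mu\ge19$ so large that $\rho=9/(\mu-1)$ satisfies $\rho^\theta\le1/16$. Put $K_0=5\mu+2$ and
$$m=\lceil\log_4d\rceil,\quad L=\mu m,\quad r=\lceil\theta m\rceil,\quad k=\Bigl\lfloor\tbinom Lm^{1/2}\Bigr\rfloor,\quad N_0=k\,3^{L-m}.$$
Since $4^m\le d^3$, we have $N_0\le10^L\le d^{5\mu}$. Moreover, $\binom Lm9^{L-m}\le4N_0^2$.

*Encoding.* Pad the inner dimension to $4^m$ and index it by $E\in(\{1,2\}^2)^m$. Cut the rows of $X$ and the columns of $Y$ into bands of size $N_0$, padding with zeros. Within a band, index rows and columns by $\{1,\dots,k\}\times\{1,2,3\}^{L-m}$. Fix $k^2$ distinct sets $S_{\sigma\sigma'}\subseteq\{1,\dots,L\}$ of size $m$, for $1\le\sigma,\sigma'\le k$.

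For a row band, define a function $U$ on words of length $L$ over the seven variables $y_i,p_{ij}$. Consider the word with $p_{E_1},\dots,p_{E_m}$ at the positions of $S_{\sigma\sigma'}$ and $y_{I_1},\dots,y_{I_{L-m}}$ at the other positions, both in order. It receives the value $X[(\sigma,I),E]$. All words not of this form receive $0$. For a column band, define $U'$ in the same way from the variables $q,z$ and the values $Y[E,(\sigma',I')]$. For $\tau\in\Lambda^L$ let
$$\hat U(\tau)=\sum_uU(u)\prod_{h=1}^L\alpha_{\tau_h}[u_h],\qquad \hat U'(\tau)=\sum_vU'(v)\prod_{h=1}^L\beta_{\tau_h}[v_h].$$
Transforming one position at a time computes such an array in time $O(L\,10^L)$. All bands together take time $O((N+N')\,d^{5\mu+1})=O(NN'/d)$.

*Entries as sums.* Fix a row band and a column band. A *pattern* is a word $\pi\in(\Lambda\cup\{*\})^L$. Its *value* is the sum of $\hat U(\tau)\hat U'(\tau)$ over all $\tau$ obtained from $\pi$ by replacing the stars with letters of $\Lambda$.

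We claim that the entry of $XY$ in row $(\sigma,I)$ and column $(\sigma',I')$ is the value of the pattern with stars on $S=S_{\sigma\sigma'}$ and the letters $(I_1,I'_1),(I_2,I'_2),\dots$ elsewhere. The coefficient of $U(u)U'(v)$ in this value is a product over the positions. By (3), a position $h\in S$ contributes $1$ if $(u_h,v_h)$ is a pair $(p_{ij},q_{ij})$ of inner variables, and $0$ otherwise. A word with a nonzero value has exactly $m$ inner letters. In every contributing pair $u,v$, all letters outside $S$ are therefore outer. The factors at these positions equal $1$ if the letters spell $I$ and $I'$, and otherwise one of them vanishes. What remains is $\sum_EX[(\sigma,I),E]\,Y[E,(\sigma',I')]$, as claimed.

*Tables.* Call a pattern *stored* if at most $m-r$ of its symbols belong to $\{0,*\}$ and no $0$ stands to the right of a star. Replacing the leftmost star of a stored pattern by the ten letters of $\Lambda$ gives ten stored patterns, whose values add up to its value. We can thus compute the values of all stored patterns, in order of their number of stars, and keep them in a trie. This takes time $L^{O(1)}$ per pattern.

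The numbers $\binom L{m-e}9^{L-m+e}$ for $e=0,1,\dots,m$ have consecutive ratios at most $9m/(L-m+1)\le\rho\le1/2$. Since $\rho^r\le16^{-m}\le d^{-2}$, the number of stored patterns is at most
$$(m+1)\sum_{e=r}^m\binom L{m-e}9^{L-m+e}\le8(m+1)N_0^2\rho^r\le8(m+1)N_0^2/d^2.$$
There are $O(NN'/N_0^2)$ pairs of bands, and $L=O(\log d)$. All tables therefore take time $O(NN'/d)$.

*Queries.* Start from the pattern of the requested entry, which has $m$ stars and no $0$. Recursively expand the leftmost star into its ten letters. A branch ends as soon as $r$ stars have been replaced by nonzero letters, since the pattern is then stored. It also ends if no star is left, since the value is then one product $\hat U(\tau)\hat U'(\tau)$. A branch is determined by the positions and letters of its nonzero replacements. The number of branches is thus at most
$$\sum_{e\le r}\binom me9^e\le\theta^{-r}(1+9\theta)^m\le\theta^{-1}4^{\delta m/2}=O(d^{\delta/2}).$$
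Each branch costs $L^{O(1)}$. All integers that occur have $O(\log d)$ bits. ◀

Lemma 5 will find the edges between the two large parts. For the other edges we use a deletion argument in the style of Vassilevska Williams and Williams [18].

▶ **Proposition 6.** *For every $\delta>0$ there is an integer $K$ such that CONFLICTS can be solved in time $O(bc\,a^\delta)$ whenever $a=\min(|F|,|T|)$ and $b\ge a^K$.*

**Proof.** Let $K=K_0+2$. If $a=1$, inspect all triples. Otherwise we may assume $|T|=a\ge2$, because exchanging $F$ with $T$ and negating all labels preserves the conflicts.

Consider first the instance induced by $T$, a set $F'\subseteq F$, and a set $R$ of coordinates, where $|F'|,|R|\ge a^{K_0}$. We find its conflict edges between $F'$ and $R$ as follows. Let $X$ be the adjacency matrix between $F'$ and $T$. For each $j\in R$, sort the neighbours of $j$ in $T$ by label. For $0\le e\le a$, let column $(j,e)$ of $Y$ indicate the first $e$ neighbours, or all of them if there are fewer.

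Given an edge $fj$, find by binary search the number $e$ of neighbours with a label below $w(f,j)$. The edge lies in a conflict exactly if $(XY)[f,(j,e)]>0$. The matrix $Y$ has $(a+1)|R|$ columns. By Lemma 5, building and preprocessing the matrices takes time $O(|F'|\,|R|)$, and all queries take time $O(|F'|\,|R|\,a^\delta)$. Applied to the whole graph, this procedure settles the edges between the two large parts.

Now let $A$ be either large part and $A'$ the other one. To find the conflict edges between $A$ and $T$, take a fresh copy of the graph. Cut $A'$ into $a^2$ slices, each with at least $a^{K_0}$ and at most $2|A'|/a^2$ vertices, and treat the slices in turn.

For each slice, apply the procedure above to the current graph on $A$, the slice, and $T$. It reveals which vertices $v\in A$ lie in a conflict of this graph. For each such $v$, inspect all triples formed by $v$, a vertex of the slice, and a vertex of $T$. Report and delete every edge between $v$ and $T$ that lies in one of these conflicts.

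A conflict contains only one edge between $A$ and $T$. Deleting a reported edge therefore cannot hide an unreported one, and all required edges are found. Each inspection of $v$ costs $O(|A'|/a)$ and deletes at least one of the at most $a$ edges between $v$ and $T$. All inspections together cost $O(|A|\,|A'|)=O(bc)$, and the calls of the procedure cost $O(bc\,a^\delta)$. ◀

## 6 Learning Horn Formulas Offline

Lemma 2 provides the positive literals. It remains to perform the $\ell$ lowering steps for each negative example. Algorithm 1 groups them into $O(\log\ell)$ rounds.

**Algorithm 1** Learn Prime Horn Formula

**Input:** Nonempty sets $F,T\subseteq D^\ell$.
**Output:** A solution with prime clauses, if a solution exists.

```
 1: compute T_{⪰f} and the free coordinates of each f ∈ F      ▷ Lemma 2
 2: if some f ∈ F is blocked then return "no solution"
 3: for all f ∈ F do compute pos_f and B_f, and set g_f ← f
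 4: J ← {0, ..., ℓ−1}
 5: while J ≠ ∅ do
 6:     determine the open pairs                               ▷ Lemma 2
 7:     compute J' and the listed pairs                        ▷ Lemma 7
 8:     for all f ∈ F and j ∈ J ∖ J' do lower g_f at j
 9:     J ← J'
10: return the conjunction of neg(g_f) ∨ pos_f over all f ∈ F
```

At the start of a round, $J$ is the set of coordinates not yet lowered. The vectors $g_f$ agree with $f$ on $J$ and are final outside $J$. A pair $(f,t)$ with $t\in B_f$ is *open* if $t[j]\ge g_f[j]$ for all $j\notin J$. For an open pair put
$$V(f,t)=\{j\in J\mid t[j]<f[j]\}.$$

Only open pairs can still occur in (2). If we postpone the coordinates of a set $J'$ to later rounds, then the pairs whose set $V(f,t)$ meets $J'$ cannot occur in the present round either. We choose $J'$ so that the sets of all remaining pairs are small enough to be written down. Let
$$m=\lceil\log_2(\ell+1)\rceil,\qquad r=4m\lceil\ln(2|F|\,|T|)\rceil,$$
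and let $q$ be a prime with $4r\le q\le8r$. Thus $q=O(\log^2c)$.

▶ **Lemma 7.** *With at most $2mq^2$ instances of CONFLICTS and additional time $\tilde O(bc)$, one can compute a set $J'\subseteq J$ with $|J'|\le|J|/2$ and a collection of open pairs, called listed, such that*

- *for every listed pair, $V(f,t)$ has at most $q$ elements and is known explicitly;*
- *for every other open pair, $V(f,t)$ meets $J'$.*

**Proof.** If $|J|<q$, take $J'=\emptyset$ and list all open pairs directly. Assume now that $|J|\ge q$.

Number the elements of $J$ from $0$ to $|J|-1$. Let $P_j$ be the polynomial over $\mathbb F_q$ whose coefficients are the base-$q$ digits of the number of $j$, with the least significant digit as constant term. Its degree is below $m$. Define $q^2$ *tests*
$$R_{u,v}=\{j\in J\mid P_j(u)=v\},\qquad u,v\in\mathbb F_q.$$
Each $j$ belongs to exactly $q$ tests, and two distinct elements share fewer than $m$ tests. Among numbers differing only in the least significant digit, at most one belongs to a given test. Hence $|R_{u,v}|\le\lceil|J|/q\rceil\le2|J|/q$.

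Split each test into two subsets according to each of the $m$ binary digits of the numbering. Apply Lemma 2(1) to each of these $2mq^2$ subsets. For every open pair we learn which tests meet $V=V(f,t)$. Moreover, $V\cap R_{u,v}$ is a singleton exactly if, for every binary digit, just one of the two subsets meets $V$. In that case we learn all digits of its element.

Call the pair *heavy* if $V$ meets at least $q^2/(4m)$ tests, and *light* otherwise. Let $k=\lfloor q/m\rfloor\ge q/(2m)$. By inclusion and exclusion, any $k$ elements of $J$ together meet at least
$$kq-\binom k2m\ \ge\ \frac{kq}2\ \ge\ \frac{q^2}{4m}$$
tests. A light pair therefore has $|V|<k$. An element of such a set $V$ shares fewer than $km\le q$ of its $q$ tests with the other elements, so it is the only element of $V$ in some test. We thus recover all of $V$. The light pairs are the listed ones.

In any collection of heavy pairs, some test meets the sets $V$ of at least a fraction $1/(4m)$ of them, by averaging. Choose such a test, discard the pairs it meets, and repeat. After $r$ steps at most $|F|\,|T|\,e^{-r/(4m)}<1$ heavy pairs remain. Let $J'$ be the union of the chosen tests. Its size is at most $2r|J|/q\le|J|/2$.

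Apart from the instances of CONFLICTS, we spend polylogarithmic time per pair $(f,t)$ and per input entry. This is $\tilde O(bc)$ in total. ◀

▶ **Proposition 8.** *Algorithm 1 solves LEARN_PRIME_HORN_FORMULA deterministically with $O(\log^6c)$ instances of CONFLICTS and additional time $\tilde O(bc)$.*

**Proof.** Line 2 rejects only if there is no solution. Otherwise every $g_f$ is lowered once at every coordinate, and correctness follows from Lemma 1.

Line 3 takes time $O(|F|\,|T|+|F|\,\ell)$. There are at most $m$ rounds. Each uses one instance of CONFLICTS on line 6 and at most $2mq^2$ instances on line 7. This makes $O(m^2q^2)=O(\log^6c)$ instances.

It remains to implement line 8. For each listed pair, keep a counter of the coordinates $k$ with $t[k]<g_f[k]$. All these coordinates lie in $V(f,t)$, and the initial value is $|V(f,t)|$. For each $f$ and $j$, collect the vectors $t$ such that $(f,t)$ is listed and $j\in V(f,t)$.

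Consider the moment when $g_f$ is lowered at $j\in J\setminus J'$, so that still $g_f[j]=f[j]$. By Lemma 1, a vector $t\in B_f$ occurs in (2) exactly if $j$ is the only coordinate where $t$ is smaller than $g_f$. In that case $(f,t)$ is open and $j\in V(f,t)$. Also, $V(f,t)$ misses $J'$, since $g_f$ agrees with $f$ there. Hence the pair is listed and its counter is $1$. Conversely, every listed pair with $j\in V(f,t)$ and counter $1$ occurs in (2).

One scan of the collection for $f$ and $j$ therefore evaluates (2), and a second scan updates the counters. The collections have total size at most $q\,|F|\,|T|$. Line 8 thus takes time $O(|F|\,\ell+q\,|F|\,|T|)$ per round. ◀

▶ **Theorem 9.** *Let $F,T\subseteq D^\ell$ be nonempty, let $|D|=n$, and let $a\le b\le c$ be the numbers $|F|,|T|,\ell$ in increasing order. For every $\delta>0$ there is a constant $K$, depending only on $\delta$, such that LEARN_PRIME_HORN_FORMULA can be solved deterministically*

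1. *in time $\tilde O(|F|\,|T|\,\ell^\delta)$ if $|F|,|T|\ge(\ell\min(\ell,n))^2$, in particular if $|F|,|T|\ge\ell^4$;*
2. *in time $\tilde O((|F|+|T|)\,\ell\,a^\delta)$ if $a=\min(|F|,|T|)$ and $b\ge a^K$;*
3. *in time $\tilde O(bc\,a^{1/4+\delta}\min(n,a^{3/8}))$ on all inputs.*

**Proof.** Combine Proposition 8 with Corollary 4 for the first and third bounds. For the second bound use Proposition 6, noting that $bc=\ell\max(|F|,|T|)$ in this case. ◀

The second bound does not depend on (1). We have not optimized the third bound for large $n$. Any faster algorithm for CONFLICTS can be inserted into Proposition 8.

## 7 Learning Horn Formulas Online

Now the examples arrive over time, and a solution for the examples received so far has to be maintained for as long as one exists. As in [11], we do not require prime clauses here.

The online algorithm of [11] stores the *guard* $\min T_{\succeq f}$ of each negative example to detect unsolvable inputs, and searches for the positive literal separately. The search can be omitted, since the free coordinates are those where the guard exceeds $f$. If the examples come in batches, Corollary 4 removes almost all of the remaining factor $\ell$.

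▶ **Theorem 10.**
1. *A solution can be maintained in time $O((|T|+1)\,\ell)$ per negative example and $O((|F|+1)\,\ell)$ per positive example. For nonempty final sets $F$ and $T$, the total time is $O(|F|\,|T|\,\ell)$.*
2. *Suppose that the examples arrive in batches of at least $\ell^4$, and that a solution is required only after each batch. For every $\delta>0$, a batch of $k$ examples can be processed in time $\tilde O(kN\ell^\delta)$, where $N$ is the number of examples received up to and including this batch.*

**Proof.** For $f\in F$ use the clause $\operatorname{neg}(f)$ if $T_{\succeq f}=\emptyset$. Otherwise use $\operatorname{neg}(f)\vee(x_i\ge f[i]+1)$ with a free coordinate $i$, and stop if $f$ is blocked. These clauses form a solution. It therefore suffices to maintain, for each $f$, its free coordinates and one bit saying whether $T_{\succeq f}$ is nonempty.

When two sets of positive examples are united, the sets of free coordinates are intersected and the bits are combined by disjunction. Comparing a new example with each example of the opposite class, in time $O(\ell)$ each, proves the first claim.

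For a batch, apply Lemma 2(2) to the new negative and all positive examples, and then to the old negative and the new positive examples. Pad the two classes of each instance with isolated vertices to sizes $k$ and $N$. Corollary 4 gives time $\tilde O(kN\ell^\delta)$. Updating the formula takes time $O(N\ell)$. ◀

## 8 Lower Bounds

In Theorem 9(2), the factor $(|F|+|T|)\,\ell$ is the size of the input. A constant fraction of the input has to be read.

▶ **Proposition 11.** *Fix the sizes $|F|$ and $|T|$, let $k=\lceil\log_2\max(|F|,|T|)\rceil$, and let $\ell\ge4k+2$. Every deterministic algorithm that decides whether a solution exists reads at least $\lfloor\ell/2\rfloor\max(|F|,|T|)$ entries of some Boolean input of these sizes.*

**Proof.** Let $T$ consist of vectors that vanish outside the first $k$ coordinates, including the zero vector. An adversary answers $0$ to all probes into a negative example until $\lfloor\ell/2\rfloor$ of its entries have been read. At least $k+1$ entries outside the first $k$ coordinates are then unread. This leaves at least $2^{k+1}-1\ge|F|$ completions with a $1$ there, and the adversary commits to one it has not used before. No positive example dominates such a completion.

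Suppose that the algorithm stops while some example is uncommitted. Completing all examples in this way gives an instance with a solution. Replacing the uncommitted example by the zero vector gives an instance without one, and the same answers. Hence $|F|\lfloor\ell/2\rfloor$ probes are necessary. Complementing all entries and exchanging the classes gives the bound $|T|\lfloor\ell/2\rfloor$. ◀

For Theorem 9(1) we use the *Orthogonal Vectors Hypothesis*. It states that for every $\eta>0$ there is a constant $\lambda$ such that no randomized algorithm decides in time $O(N^{2-\eta})$ whether two sets of $N$ Boolean vectors of dimension $\lambda\log N$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis [19]. Our lower bound holds without primality, and even if unsolvable inputs need not be recognized.

▶ **Theorem 12.** *Assume the Orthogonal Vectors Hypothesis and let $\eta>0$. No algorithm constructs a solution for every solvable Boolean instance in time $\bigl((|F|\,|T|)^{1-\eta}+|F|+|T|\bigr)\,\ell^{O(1)}$.*

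**Proof.** Suppose that such an algorithm exists. After complementing one of the two sets, we have to decide whether sets $U,V$ of at most $N$ vectors contain *partners*, that is, $u\in U$ and $v\in V$ with $v\succeq u$. Assume first that there is at most one such pair.

Number the vectors of each set by strings of $k=\lceil\log_2N\rceil$ bits. Let $e(u)$ be the number of $u$ followed by its complement, so that $e(u)$ contains exactly $k$ ones. Fix a bit position, and split $V$ into $V_0$ and $V_1$ according to this bit. The negative examples are $f_u=(u,e(u),0,0)$ for $u\in U$. The positive examples are

- $(v,\mathbf 1,0,1)$ for $v\in V_0$, and $(v,\mathbf 1,1,0)$ for $v\in V_1$;
- $(u,e(u),1,1)$ for $u\in U$;
- $(u,e',0,0)$ for $u\in U$ and each $e'$ obtained from $e(u)$ by changing a single $1$ to $0$.

Call the last two variables $y_0,y_1$. Examples of the third kind dominate no negative example. For each $u$, one of the sets $V_\sigma$ contains no partner of $u$, and then $y_\sigma$ is free for $f_u$. Hence a solution exists.

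Let $C$ be a clause of any solution that is falsified by $f_u$. Since $(u,e(u),1,1)$ satisfies $C$, the positive literal of $C$ is $y_\sigma\ge1$ for some $\sigma$. The examples of the third kind force a negative literal on each of the $k$ ones of $e(u)$. As $f_u$ falsifies $C$, there is no other negative literal on the last $2k+2$ variables. Thus $u$ can be read off from $C$, and one pass through the formula finds such a clause for every $u$.

For $v\in V_\sigma$, the corresponding positive example can satisfy $C$ only through a negative literal on a coordinate where $v$ is $0$ and $u$ is $1$. So the partner of $u$, if there is one, lies in $V_{1-\sigma}$. Running the algorithm for all $k$ bit positions leaves at most one candidate for each $u$, which we check directly.

For general $U$ and $V$, draw independent samples $U^{(i)}\subseteq U$ and $V^{(i)}\subseteq V$ at rate $2^{-i}$, for $1\le i\le k+1$. A set of size $h$ with $2^{i-2}<h\le2^{i-1}$ keeps exactly one element at this rate with probability $h2^{-i}(1-2^{-i})^{h-1}\ge1/8$. Apply this first to the vectors of $U$ that have a partner, and then to the partners of the surviving vector. If partners exist, then with probability at least $1/64$ some combination $(U^{(i)},V^{(j)})$ contains exactly one pair.

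Run the procedure on all combinations, aborting any call that exceeds its time bound. Since candidates are checked, no false pair is reported. Constantly many repetitions give success probability $2/3$. Every instance has $|F|\le N$, $|T|=O(N\log N)$, and $\ell=O(\log N)$. The total time is $(N^{2-2\eta}+N)\log^{O(1)}N$ for every $\lambda$, which contradicts the hypothesis. ◀

## 9 Concluding Remarks

We reduced the construction of a Horn formula with prime clauses to polylogarithmically many instances of one dominance problem. If the smallest of $|F|$, $|T|$, and $\ell$ is at most a sufficiently small power of the other two, its exponent in the running time falls below any prescribed $\delta>0$.

The bounds based on matrix multiplication are asymptotic and their constants are large. In particular, our proof of Theorem 9(2) gives $K=\delta^{-O(1/\delta)}$ for small $\delta$. We do not know whether $K$ can be chosen independently of $\delta$, as it can when the small parameter is $\ell$. We also leave open the complexity over large chains when the two smallest parameters are comparable.

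## References

1. Josh Alman, Jakob Nogler, and Virginia Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.
2. Josh Alman and Virginia Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
3. Noga Alon and Moni Naor. Derandomization, witnesses for Boolean matrix multiplication and construction of perfect hash functions. *Algorithmica*, 16:434–449, 1996.
4. Alimzhan Amanov, Maxim van den Berg, and Jeroen Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
5. Dana Angluin, Michael Frazier, and Leonard Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.
6. Ioana O. Bercea, Navin Goyal, David G. Harris, and Aravind Srinivasan. On computing maximal independent sets of hypergraphs in parallel. In *Proceedings SPAA*, 2014.
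7. Endre Boros, Toshihide Ibaraki, and Kazuhisa Makino. Error-free and best-fit extensions of partially defined Boolean functions. *Information and Computation*, 140(2):254–283, 1998.
8. Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997. (Background on the matrix multiplication exponents in Section 2.)
9. Faster min max matrix multiplication. arXiv:2612.21213, 2026.
10. Àngel J. Gil, Miki Hermann, Gernot Salzer, and Bruno Zanuttini. Efficient algorithms for description problems over finite totally ordered domains. *SIAM Journal on Computing*, 38(3):922–945, 2008.
11. Miki Hermann and Gernot Salzer. Learning Horn formulas from positive and negative examples over chains by offline and online algorithms. Manuscript.
12. William H. Kautz and Richard C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.
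13. Kazuhisa Makino, Ken-ichi Hatanaka, and Toshihide Ibaraki. Horn extensions of a partially defined Boolean function. *SIAM Journal on Computing*, 28(6):2168–2186, 1999.
14. Jiří Matoušek. Computing dominances in $E^n$. *Information Processing Letters*, 38(5):277–278, 1991.
15. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
16. Arnold Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10(3):434–455, 1981.
17. Przemysław Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
18. Virginia Vassilevska Williams and Ryan Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5), article 27, 2018.
19. Ryan Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3):357–365, 2005.
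20. Bruno Zanuttini and Jean-Jacques Hébrard. A unified framework for structure identification. *Information Processing Letters*, 81(6):335–339, 2002.
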